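# A short proof of corrected convergence theorems for the limited shrinkage thresholding ADMM

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Limited shrinkage thresholding operator; ADMM; Kurdyka–Łojasiewicz property

**Abstract.** Li and Wang stated convergence theorems for an ADMM whose sparse subproblem is solved by limited shrinkage thresholding (LST). We give a short analysis based on one inequality for the thresholding step. We assume a coercive smooth loss, a restricted isometry, a large penalty parameter and solvable inner equations. For any LST operator whose shrinkage is small relative to the stopping tolerance, the method stops at a nearly LTP-stationary point. If the subproblem data are also sparsely representable and a Kurdyka–Łojasiewicz (KŁ) inequality holds, the stated rates are valid until it stops. Two examples show that the original theorems are false if the iteration continues indefinitely. For the usual proximal operators we repair them: all accumulation points are LTP-stationary, and a penalized Lagrangian converges at the stated rates if it has the KŁ property.

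## 1. Introduction

Many reconstruction problems in compressed sensing take the form

$$\min_x f(Ax+b)\quad \text{s.t.}\quad \|x\|_0\le s. \tag{1}$$

A standard method for such problems is iterative hard thresholding [2,3]. Hu, Hu and Yang [4] combined it with LST operators, a class containing the proximal maps of the common sparsity penalties.

Another approach is to set $y=Ax+b$ and apply the ADMM. Li and Pong [5] analyzed the non-convex ADMM through descent of the augmented Lagrangian, and Themelis and Patrinos [7] simplified and sharpened that theory. Boţ and Nguyen [8] obtained KŁ rates. These works require exact minimization in the nonsmooth block. Lin et al. [9] allow inexact steps, but need a prox-regular constraint set, which the set of sparse vectors is not.

Li and Wang [1] use the iteration of [4] inside the ADMM, and theirs is the only analysis of this method known to us. Their main result, Theorems 1–3 of [1], asserts that the steps are square summable, that accumulation points are LTP-stationary, and that the Lagrangian converges at the KŁ rates.

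This result needs a correction. The descent lemma behind it is proved only for steps at least as long as the stopping tolerance $\varepsilon$, and there are finitely many such steps before the method stops. For an iteration that is never stopped, the three theorems are false as printed. We therefore prove their estimates in the regime that the argument of [1] uses, and we prove corrected theorems for infinite runs. Under the assumptions of Sections 2 and 4.1, the contributions are the following.

(1) One inequality (Lemma 1) gives both descent and the gradient bound. It replaces the coordinatewise analysis of supports in [1]. It also replaces the recovery theorem imported from [4], so the $3s$-RIP and the step size window of that theorem are not needed.

(2) For arbitrary LST operators, we prove finite termination at a nearly stationary point. Under sparse representability and the KŁ inequality, we obtain the three rates up to termination and an explicit error bound afterwards.

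(3) For proximal LST operators, including all those listed in [1], the same proof handles infinite runs with no restriction on the size of the shrinkage. Here the rates and the KŁ assumption concern a penalized Lagrangian.

(4) A subsequence argument replaces the uniformized KŁ lemma of [11], and one use of the mean value theorem replaces the two-case integral estimate for the sublinear rate.

Several ingredients are borrowed. Bounding dual steps by primal steps comes from [5,6], and our lower bound on the Lagrangian is the sandwich inequality of [7]. Absorbing the shrinkage error into a long step is the idea of [1]. The link between thresholding rules and penalties is classical [12], and sorting arguments for sparse proximal maps appear in [13]. Reducing KŁ rates to a scalar recurrence follows [8,10].

Section 2 fixes the notation, and Section 3 proves the key inequality. Section 4 contains the convergence proofs, Section 5 the counterexamples, and Section 6 the conclusion.

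## 2. Some preliminaries

Norms are Euclidean unless marked otherwise. Let $\Sigma_s=\{x\in\mathbb R^n:\|x\|_0\le s\}$, where $1\le s\le n$. The operator $\mathbb H_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily. It is the projection onto the closed set $\Sigma_s$, so its graph is closed.

**Assumption 1.** The function $f:\mathbb R^m\to\mathbb R$ is coercive and $\nabla f$ is $L_f$-Lipschitz. The matrix $A$ has norm $\gamma$ and satisfies the $2s$-RIP: for some $\delta\in[0,1)$,

$$(1-\delta)\|d\|^2\le\|Ad\|^2\le(1+\delta)\|d\|^2\qquad(\|d\|_0\le 2s).$$

**Definition 1** (See [1,4]). An *LST operator* of level $\kappa\ge0$ is a possibly set-valued map $\mathbb{LT}$ on $\mathbb R$, with closed graph, such that $0\in\mathbb{LT}(t)$ for $|t|\le\kappa$, and $|v-t|\le\kappa$ for all $v\in\mathbb{LT}(t)$. It acts on vectors entrywise, and we put $T=\mathbb H_s\circ\mathbb{LT}$.

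In the notation of [1], $\kappa=\kappa(\upsilon\lambda)$, where $1/\upsilon>0$ is the step size. Since $\mathbb{LT}$ is locally bounded, $T$ also has closed graph. We treat two cases together, each with a function $\Phi$ and a constant $\sigma$.

- **Case (G).** The operator $\mathbb{LT}$ is arbitrary. Put $\Phi\equiv0$ and $\sigma=\sqrt{2s}\,\upsilon\kappa$.
- **Case (P).** We have $\mathbb{LT}(t)\subseteq\arg\min_r\{\phi(r)+\frac12(r-t)^2\}$, where $\phi\ge0$ is even, continuous, differentiable away from $0$, and $\phi(0)=0$. Put $\sigma=0$, and let $\Phi(x)=\upsilon\sum_i\phi(x_i)$ on $\Sigma_s$ and $\Phi=+\infty$ elsewhere.

Case (P) includes the SCAD, MCP, log-sum and $\ell_p$ $(0<p\le1)$ operators. It also includes hard thresholding, with $\phi(r)=\frac12\kappa^2-\frac12(\kappa-|r|)_+^2$.

We write $\partial$ for the limiting subdifferential. We use two elementary facts [14, Chapter 8]: the gradient of a smooth minorant at a point of contact is a subgradient, and $\partial(F+G)=\nabla F+\partial G$ when $F$ is $C^1$.

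**Definition 2.** Let $c>0$ and $\theta\in[0,1)$. A function $F$ has the *KŁ property* at $\bar w$ with $\psi(t)=ct^{1-\theta}$ if

$$(F(w)-F(\bar w))^\theta\le(1-\theta)c\operatorname{dist}(0,\partial F(w))$$

whenever $w$ is near $\bar w$ and $F(w)-F(\bar w)$ is positive and sufficiently small.

## 3. Optimality conditions

**Definition 3** (See [1]). A pair $(x^*,y^*)$ is *LTP-stationary*, with multiplier $z^*$, if

$$z^*=-\nabla f(y^*),\qquad y^*=Ax^*+b,\qquad x^*\in T\big(x^*-\tfrac1\upsilon A^T\nabla f(y^*)\big). \tag{2}$$

The next lemma turns a fixed-point relation of this kind into an inequality.

**Lemma 1.** *In either case, if $x\in T(x-h/\upsilon)$, then for all $u\in\Sigma_s$,*

$$\Phi(u)-\Phi(x)+\langle h,u-x\rangle\ge-\frac\upsilon2\|u-x\|^2-\sigma\|u-x\|. \tag{3}$$

**Proof.** Put $t=x-h/\upsilon$, and choose $v\in\mathbb{LT}(t)$ with $x\in\mathbb H_s(v)$.

*Case (G).* Write $v=t+\xi$, where $\|\xi\|_\infty\le\kappa$. Expanding $\|x-v\|^2\le\|u-v\|^2$ gives

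$$\langle h,u-x\rangle\ge-\frac\upsilon2\|u-x\|^2+\upsilon\langle\xi,u-x\rangle .$$

Since $u-x$ has at most $2s$ nonzero entries, (3) follows.

*Case (P).* The function $g(\tau)=\max_r\{\tau r-r^2/2-\phi(r)\}$ is nonnegative, even and convex, hence nondecreasing in $|\tau|$. The maximum is attained at $v_i$ for $\tau=t_i$, and at $|v_i|$ for $\tau=|t_i|$. We claim that $|v_i|\ge|v_j|$ implies $g(t_i)\ge g(t_j)$.

- If $v_j=0$, then $g(t_j)=0$.
- If $|v_i|>|v_j|$, adding the two maximality inequalities gives $(|t_i|-|t_j|)(|v_i|-|v_j|)\ge0$.
- If $|v_i|=|v_j|>0$, then $|t_i|=|v_i|+\phi'(|v_i|)=|t_j|$.

This proves the claim. Hence the index set $S$ kept by $\mathbb H_s$ carries $s$ largest values of $g(t_i)$, and

$$\langle t,u\rangle-\frac{\|u\|^2}2-\frac{\Phi(u)}\upsilon\le\sum_{u_i\ne0}g(t_i)\le\sum_{i\in S}g(t_i)=\langle t,x\rangle-\frac{\|x\|^2}2-\frac{\Phi(x)}\upsilon .$$

Substituting $t=x-h/\upsilon$ gives (3). □

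## 4. Limited shrinkage thresholding ADMM algorithm

### 4.1. Algorithm description

The augmented Lagrangian is

$$L_\rho(x,y,z)=f(y)-\langle z,Ax+b-y\rangle+\frac\rho2\|Ax+b-y\|^2 .$$

Write $w^k=(x^k,y^k,z^k)$, $r^k=Ax^k+b-y^k$ and $b^k=y^k+z^k/\rho-b$. From any starting point, the method of [1] computes

$$x^{k+1}\in T(x^{k+1}-h^k/\upsilon),\qquad h^k=\nabla_xL_\rho(x^{k+1},y^k,z^k)=\rho A^T(Ax^{k+1}-b^k), \tag{4}$$

$$y^{k+1}=\arg\min_yL_\rho(x^{k+1},y,z^k),\qquad z^{k+1}=z^k-\rho r^{k+1}. \tag{5}$$

As in [1], we assume that the inner solver returns a solution of (4). Any solution is allowed.

Let $\Delta x^k=x^{k+1}-x^k$, and similarly for $y$ and $z$. Put $D_k=\|(\Delta x^k,\Delta y^k)\|$. The stopping test is $D_k\le\varepsilon$, and we allow a run to continue past it. Our merit function is

$$\mathcal L(w)=L_\rho(w)+\Phi(x),\qquad \mathcal L_k=\mathcal L(w^k).$$

In case (G), this is exactly the Lagrangian of [1].

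**Assumption 2.** We have

$$\eta:=\min\Big\{\frac{\rho(1-\delta)-\upsilon}2,\ \frac{\rho-L_f}2-\frac{L_f^2}\rho\Big\}>0 .$$

In case (G), we require $\varepsilon>0$ and $\mu:=\eta-\sigma/\varepsilon>0$. In case (P), we set $\varepsilon=0$ and $\mu=\eta$.

Assumptions 1 and 2 are in force from now on. The second gives $\rho>2L_f$. It follows from condition (48) of [1], whose constant $\mu$ is no larger than ours.

**Remark 1.** Formula (40) of [1] omits the factor $\rho$ in (4), but the proof of Lemma 4 there uses it with this factor. The printed version is (4) with $\upsilon$ replaced by $\rho\upsilon$, so our results apply to it after that substitution.

### 4.2. Convergence analysis

The optimality condition in (5) reads $z^{k+1}=-\nabla f(y^{k+1})$. Consequently, for $k\ge1$,

$$\rho\|r^{k+1}\|=\|\Delta z^k\|\le L_f\|\Delta y^k\|,\qquad h^k=A^T\big(\nabla f(y^{k+1})+\rho\Delta y^k\big). \tag{6}$$

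**Lemma 2.** *For $k\ge1$,*

$$\mathcal L_k\ge f(Ax^k+b)+\frac{\rho-L_f}2\|r^k\|^2, \tag{7}$$

$$\mathcal L_k-\mathcal L_{k+1}\ge\mu D_k^2\quad\text{whenever } D_k\ge\varepsilon. \tag{8}$$

**Proof.** We have $\mathcal L_k\ge f(y^k)+\langle\nabla f(y^k),r^k\rangle+\frac\rho2\|r^k\|^2$, so (7) follows from the smoothness of $f$.

Since $L_\rho$ is quadratic in $x$, the $x$-update lowers $\mathcal L$ by

$$\Phi(x^k)-\Phi(x^{k+1})-\langle h^k,\Delta x^k\rangle+\frac\rho2\|A\Delta x^k\|^2\ge\frac{\rho(1-\delta)-\upsilon}2\|\Delta x^k\|^2-\sigma\|\Delta x^k\|,$$

where we used (3) with $u=x^k$. The $y$-update minimizes a $(\rho-L_f)$-strongly convex function, so it lowers $\mathcal L$ by at least $\frac{\rho-L_f}2\|\Delta y^k\|^2$. The $z$-update raises $\mathcal L$ by $\|\Delta z^k\|^2/\rho\le L_f^2\|\Delta y^k\|^2/\rho$. The total decrease is at least $\eta D_k^2-\sigma D_k$, which gives (8). □

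**Theorem 1.** *Suppose that $D_k\ge\varepsilon$ for $1\le k<N$. Then $w^1,\dots,w^N$ lie in a bounded set independent of $N$, and*

$$\mu\sum_{1\le k<N}D_k^2\le\mathcal L_1-\inf f .$$

*In particular:*

(1) *In case (G), the stopping test is met at some index $k$ with $1\le k\le1+(\mathcal L_1-\inf f)/(\mu\varepsilon^2)$.*

(2) *In case (P), every infinite run is bounded, $\sum_kD_k^2<\infty$, and $D_k\to0$.*

**Proof.** Sum (8) and apply (7). Since $\mathcal L_k\le\mathcal L_1$ for $k\le N$, inequality (7) and coercivity bound $Ax^k+b$ and $r^k$. This bounds $y^k$ and $z^k=-\nabla f(y^k)$, and the RIP bounds $x^k$. □

**Theorem 2.** *For $k\ge1$, the point $w^{k+1}$ satisfies (2) approximately, in the sense that $z^{k+1}=-\nabla f(y^{k+1})$, relation (4) holds, and*

$$\|Ax^{k+1}+b-y^{k+1}\|\le\frac{L_f}\rho D_k,\qquad\|h^k-A^T\nabla f(y^{k+1})\|\le\rho\gamma D_k .$$

*Both errors are $O(\varepsilon)$ when the stopping test is met. If $D_k\to0$, as is always true in case (P), then every accumulation point is LTP-stationary.*

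**Proof.** The estimates are (6). Pass to the limit along a convergent subsequence, using the closed graph of $T$. □

**Remark 2.** Algorithm 1 of [1] displays the $x$-update as exact minimization over $\Sigma_s$, before replacing it by the fixed-point equation. Our argument also covers that version, with $\Phi$ the indicator function of $\Sigma_s$. The $x$-update then does not increase $\mathcal L$, so $\mathcal L_k-\mathcal L_{k+1}\ge\eta\|\Delta y^k\|^2$, and boundedness follows as before. The identity $A\Delta x^k=\Delta y^k+r^{k+1}-r^k$, together with (6) and the RIP, gives $\sum_kD_k^2<\infty$.

Minimality and the RIP also give (3) with $\sigma=0$ and $\upsilon$ replaced by $\upsilon'=\rho(1+\delta)$. Equivalently, $x^{k+1}\in\mathbb H_s(x^{k+1}-h^k/\upsilon')$. Thus accumulation points satisfy (2) with $T=\mathbb H_s$ and $\upsilon'$. The case (P) analysis below applies with $\|\Delta y^k\|$ in place of $D_k$.

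### 4.3. Convergence rate analysis

In case (G), we add the following assumption. It is also used in Section 4.3 of [1], where the sparse recovery theorem of [4] is applied to $b^k$. Case (P) does not need it.

**Assumption 3** (Case (G) only). For each $k\ge1$, we have $b^k=A\bar x^k$ for some $\bar x^k\in\Sigma_s$.

**Lemma 3.** *Let $M=L_f(1+1/\rho+\gamma)+\frac32\rho\gamma$. For $k\ge1$,*

$$\operatorname{dist}(0,\partial\mathcal L(w^{k+1}))\le M\max\{D_k,\varepsilon\}. \tag{9}$$

**Proof.** Direct differentiation gives

$$\nabla L_\rho(w^{k+1})-(h^k,0,0)=\big(-A^T(\rho\Delta y^k+\Delta z^k),\ \Delta z^k,\ \Delta z^k/\rho\big).$$

By (6), this vector has norm at most $(M-\frac12\rho\gamma)\|\Delta y^k\|$. In case (P), inequality (3) shows that $-h^k\in\partial\Phi(x^{k+1})$. The vector therefore belongs to $\partial\mathcal L(w^{k+1})$, and (9) follows.

In case (G), it remains to show that $\|h^k\|\le\rho\gamma\varepsilon/2$. Put $d=\bar x^k-x^{k+1}$, so that $h^k=-\rho A^TAd$. The RIP, inequality (3) with $u=\bar x^k$, and $\sigma\le\eta\varepsilon$ give

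$$(2\eta+\upsilon)\|d\|^2\le\rho\|Ad\|^2\le\frac\upsilon2\|d\|^2+\eta\varepsilon\|d\| .$$

Hence $\|d\|\le\varepsilon/2$. Substituting this back yields $\rho\|Ad\|^2\le(\upsilon+4\eta)\varepsilon^2/8\le\rho\varepsilon^2/4$. Thus $\|Ad\|\le\varepsilon/2$, as required. □

Fix a reference point $w^*$ with $\mathcal L(w^*)<\infty$, and put $R_k=\mathcal L_k-\mathcal L(w^*)$. The rates rest on the following inequality, which is (72) of [1]:

$$R_k^\theta\le(1-\theta)c\operatorname{dist}(0,\partial\mathcal L(w^k))\qquad\text{whenever } k>K \text{ and } R_k>0. \tag{10}$$

For a finite run, it holds if the iterates after $K$ lie in the region where the KŁ inequality at $w^*$ is valid. For infinite runs, we have the next lemma.

**Lemma 4.** *Suppose that the run is bounded, that $R_k\to0$, and that $\mathcal L$ has the KŁ property with $\psi(t)=ct^{1-\theta}$ at every accumulation point. Then (10) holds for some $K\ge1$. In case (P), the first two hypotheses hold whenever $w^*$ is an accumulation point, and then $R_k\ge0$ for $k\ge1$.*

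**Proof.** Otherwise, some subsequence of iterates violating the inequality converges to a point $\bar w$. Since $\mathcal L$ is continuous on its closed domain, $\mathcal L(\bar w)=\mathcal L(w^*)$. This contradicts the KŁ property at $\bar w$. The last assertion follows from Theorem 1, the monotonicity (8), and the same continuity. □

**Theorem 3.** *Let Assumptions 1–3 hold, and let (10) hold with $K\ge1$. Let $N$ be the first index $k\ge K$ with $D_k<\varepsilon$. Put $N=\infty$ if there is none, as is always so in case (P). Set $C=\mu/((1-\theta)cM)^2$. For every $k$ with $K<k\le N$ and $R_k>0$, the following hold.*

(1) *If $\theta=0$, then $R_k\le R_K-C(k-K)$. Thus $R_k>0$ for only finitely many such $k$.*

(2) *If $\theta\in(0,\frac12]$, then*

$$R_k\le\frac{R_K}{(1+CR_K^{2\theta-1})^{k-K}} .$$

(3) *If $\theta\in(\frac12,1)$, then, with $\hat\delta=(2\theta-1)C(1+CR_K^{2\theta-1})^{-2\theta}$,*

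$$R_k\le\Big(\frac1{\hat\delta(k-K)+R_K^{1-2\theta}}\Big)^{\frac1{2\theta-1}} .$$

*If the run continues beyond $N$, then $R_k^\theta\le(1-\theta)cM\varepsilon$ for every $k>N$ with $R_k>0$.*

**Proof.** By (9) and (10), for $j\ge K$,

$$R_{j+1}^\theta\le(1-\theta)cM\max\{D_j,\varepsilon\}\qquad\text{whenever }R_{j+1}>0. \tag{11}$$

Let $K<k\le N$ and $R_k>0$. By (8), we have $R_K\ge\dots\ge R_k>0$. Combining (8) with (11) gives

$$R_j\ge R_{j+1}+CR_{j+1}^{2\theta}\qquad(K\le j<k).$$

For $\theta=0$, sum these inequalities. For $0<\theta\le\frac12$, use $R_{j+1}^{2\theta}\ge R_K^{2\theta-1}R_{j+1}$ and iterate.

For $\theta>\frac12$, put $\beta=2\theta-1$ and $t=R_{j+1}^\beta\le R_K^\beta$. Then $R_j\ge R_{j+1}(1+Ct)$, and the mean value theorem gives

$$R_{j+1}^{-\beta}-R_j^{-\beta}\ge\frac{1-(1+Ct)^{-\beta}}t\ge\beta C(1+Ct)^{-\beta-1}\ge\hat\delta .$$

Summing over $j$ proves (3).

The final assertion follows by induction on $k>N$. A step with $D_j<\varepsilon$, such as step $N$, yields the bound by (11). Any other step preserves it by (8). □

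**Remark 3.**

(1) In case (G), the bound in (2) has the form of (73) in [1] without its additive error, and the bound in (3) has the form of (74). Our $C$ is at least $8/9$ of the constant $C_1$ used there. For a run that is never stopped and $\kappa>0$, we may take $\varepsilon=2\sigma/\eta$. The error after $N$ is then $O(\kappa^{1/\theta})$ for $\theta>0$, so it is $O(\kappa^2)$ in the linear regime, compared with $O(\kappa)$ in (73). For $\theta=0$ and $cM\varepsilon<1$, we get $R_k\le0$ after $N$.

(2) Theorem 3 of [1] names $f$ as the KŁ function, although its proof applies the KŁ inequality to $L_\rho$. In case (G), for a bounded run and $\theta>0$, the inequality for $f$ also suffices. Suppose that $\mathcal L(w^*)=f(y^*)$ and $(f(y^k)-f(y^*))_+^\theta=O(\|\nabla f(y^k)\|)$ for $k>K$. Put $m_k=\max\{D_k,\varepsilon\}$. With $d$ as in Lemma 3, we have $z^{k+1}=\rho(\Delta y^k+Ad)=O(m_k)$. By (6), $\mathcal L_{k+1}-f(y^{k+1})=O(m_k^2)$, so $(R_{k+1})_+=O(m_k^{1/\theta}+m_k^2)$. This is (11) with exponent $\max\{\theta,\frac12\}$ and another constant, which is all that the proof needs.

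## 5. Counterexamples

The following examples show why infinite runs require a restriction on the operator and a change in the rate statement. Take $s=1$, $\rho=4$, $\upsilon=\frac14$, $b=-200e_1$ and

$$A=\begin{pmatrix}1&0&0&0&0\\0&1&0&0&a\\0&0&1&0&a\\0&0&0&1&a\end{pmatrix},\qquad a=\frac1{\sqrt3}.$$

The RIP constants of orders two and three are $1/\sqrt3$ and $\sqrt{2/3}$. Both losses below have $L_f=1$. The parameter conditions (48) and (60) of [1] then hold for $\varepsilon>\sqrt2\kappa$, and we continue each run past the stopping test.

All iterates are multiples of the first coordinate vector, so Assumption 3 holds and we may treat them as scalars. With $z^k=-f'(y^k)$, the updates (5) reduce to

$$4r^{k+1}=f'(y^{k+1})-f'(y^k),\qquad\text{and then}\qquad h^k=f'(y^{k+1})+4\Delta y^k .$$

### 5.1. A cycle for a continuous LST operator

Let $f(y)=\frac12\|y\|^2$. Let $\mathbb{LT}$ be the odd function that interpolates linearly between

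$$(0,0),\ (72,0),\ (131,203),\ (185,203),\ (215,197),\ (269,197)$$

and equals $t-72$ for $t\ge269$. It is an LST operator of level $72$. Set

$$x^k=200+3(-1)^k,\qquad y^k=-z^k=2(-1)^k .$$

Then $r^k=(-1)^k$, so (5) holds, and $h^{k-1}=18(-1)^k$. The operator $\mathbb{LT}$ maps $x^k-h^{k-1}/\upsilon=200-69(-1)^k$ to $x^k$, so (4) holds. It also maps $200-15(-1)^k$ to $x^k$, which covers the printed version in Remark 1.

The steps do not tend to zero, and neither accumulation point satisfies $y=Ax+b$. Thus Theorems 1 and 2 of [1] fail for this run.

### 5.2. Slow convergence of the unpenalized Lagrangian

Use soft thresholding with $\kappa=4$, or $\kappa=1$ for the printed version. Let $f(y)=q(y_1)+\frac12(y_2^2+y_3^2+y_4^2)$, where $q'(t)=-1+(t+1)^3/3$ for $|t+1|\le1$, and $q'$ is continued with slope one. Define

$$p_0=1,\qquad p_k=p_{k+1}+p_{k+1}^3/12,\qquad y^k=-1-p_k,$$

and determine $z^k$, $r^k$ and $x^k=200+y^k+r^k$ by the relations above. Then $h^k=-1$ and $x^{k+1}>0$, so (4) holds.

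We have $p_k\to0$ and $p_{k+1}^{-2}-p_k^{-2}\to\frac16$, and also $r^k=O(p_k^3)$. The run therefore converges to $w^*=(199,-1,1)$, with

$$L_\rho(w^k)-L_\rho(w^*)=p_k+O(p_k^3)\sim\sqrt{6/k}.$$

Both $\nabla f(y^*)$ and $\nabla L_\rho(w^*)$ are nonzero, so $f$ and $L_\rho$ have the KŁ property at the limit with every exponent. Nevertheless, the gap never vanishes for large $k$, and it is not $O(k^{-1/(2\theta-1)})$ for any $\theta\in(\frac12,1)$. Thus parts (1) and (3) of Theorem 3 in [1] fail for this run.

## 6. Conclusion

The convergence analysis of the limited shrinkage thresholding ADMM reduces to inequality (3). Testing it at the previous iterate gives descent, and testing it at a sparse solution of the subproblem gives the gradient bound. For arbitrary LST operators, under our assumptions, this yields finite termination and the conditional rates of [1] up to termination. The unrestricted infinite-run statements are false. For proximal operators, adding the associated penalty to the Lagrangian removes the shrinkage error, and the same proof gives LTP-stationary accumulation points and, under the KŁ property, rates with no error term.
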